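\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Optimal Data Driven Feedback Control at Nearly the Monte Carlo Rate for Smooth Additively Controlled Diffusions with Observed Actuator Noise or Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an online Monte Carlo algorithm for controlling a nonlinear diffusion from partial noisy observations. The algorithm accounts for the effect of the control on future information. We assume bounded coefficients with bounded Lipschitz derivatives, a bounded control that enters the drift through a constant matrix, and a strongly convex control cost. If the cost grows quadratically around the optimal control from every initial time and law, the algorithm finds the true optimal action and value to accuracy $\varepsilon$ with $O(\varepsilon^{-2-\delta})$ model evaluations, for every $\delta>0$. For fixed bounds on the data, the state and observation dimensions enter only through a linear size factor, and the exponent $2$ cannot be lowered. We prove that the growth condition holds on short horizons, and on every horizon if the actuators are perturbed by a noise that the controller observes. Neither case requires convexity in the state. In contrast, strong convexity of the open-loop cost does not make the particle filter stochastic gradient algorithm optimal, and under that hypothesis alone every algorithm needs exponentially many evaluations in the number of controls.
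\end{abstract}

\section{Introduction}
In this paper, we show that a class of nonlinear, partially observed stochastic control problems can be solved with almost the same dependence on accuracy as a single Monte Carlo integral.

In a data driven feedback control problem the state is hidden, and each action is chosen from the observations collected so far. Two difficulties arise. First, dynamic programming takes place on the space of conditional laws of the state \cite{Ben}, which is infinite dimensional even for a scalar state. Second, an action changes both the state and what will later be learned about it. This is the \emph{dual effect} \cite{BT}.

Archibald, Bao, Yong and Zhou \cite{ABYZ} proposed an algorithm that needs no discretization of this space. A particle filter tracks the state, and stochastic gradient descent with sample-wise adjoint equations optimizes the remaining actions (PF-SGD). Liang, Sun, Archibald and Bao \cite{LSAB} analyzed its convergence on a fixed time grid, assuming a strongly convex open-loop cost. The plans optimized by PF-SGD do not react to future data. Its target is therefore the open-loop feedback control, which can differ from the optimal control. This leaves the question of whether particles and sample-wise adjoints can reach the optimum itself without the curse of dimensionality.

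Several approximations of the true problem are known. Time discretizations and finite models are studied in \cite{LTT,DPY}. Weighted particle approximations converge \cite{BoT,LTY}, and Bayraktar, Ekren, He and Zhang \cite{BEHZ} found their sharp rate in fixed dimension. These results lead to a large fully observed control problem that still has to be solved. The neural solvers of \cite{LTY,HCFS} come without a bound on the work needed for a given accuracy. In discrete time, planning under partial observation is PSPACE-hard \cite{PT}. It takes quasi-polynomial time for observable finite models \cite{GMR}, and particle tree search has a cost exponential in the number of steps \cite{LTS}. We know of no earlier bound, polynomial in the dimension and the inverse accuracy, for continuous time nonlinear problems with a dual effect.

Our aim is to prove such a bound. We consider smooth bounded models with an additive, bounded control and a strongly convex control cost (Assumptions A1--A3). We require one of the following:
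\begin{itemize}
\item the actuators carry an observed noise of any fixed positive size;
\item the horizon is short;
\item more generally, the cost satisfies the quadratic growth condition (G).
\end{itemize}
Theorem \ref{main} shows that the optimal action and value can then be computed to accuracy $\varepsilon$ in $CD\varepsilon^{-2-\delta}$ operations. Here $D$ measures the size of the dynamics and is typically proportional to the dimension. A complete online run with excess cost $\varepsilon$ takes $CD^2\varepsilon^{-2-\delta}$ operations. We also show that the exponent $2$ in the first bound cannot be lowered, that PF-SGD can remain suboptimal under our assumptions, and that open-loop convexity cannot replace (G) for any algorithm. Our constant $C$ is very large, and we make no claim about practical speed.

The method builds on multilevel Monte Carlo \cite{Gil} and on multilevel Picard approximations with random time sampling \cite{HJKNW,HJK,HKN}; see \cite{HN,Poly} for their limits and recent progress on gradient dependent heat equations. Iterating on a feedback, rather than on a control process, follows \cite{BZ,BHYZ}, and selection among independent estimates follows \cite{NY}. Partial observation requires two further steps. We prove that the optimal feedback is Lipschitz in the filter, using the linearity of the cost in the initial law \cite{SS}. We then carry unbounded, control dependent likelihood weights through a recursion of growing depth without losing integrability.

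Section 2 describes the problem and the algorithm. Section 3 contains the analysis, and Section 4 gives three analytical examples that establish the negative results. Moment estimates are collected in the Appendix.

\section{A multilevel algorithm for data driven feedback control}

\subsection{Problem setting}
On $[0,T]$, consider the state and observation processes
\begin{equation}\label{model}
\begin{aligned}
dX_t&=b(X_t)\,dt+A(u_t\,dt+\nu\,dW^0_t)+\sigma(X_t)\,dW_t, & X_0&=\xi,\\
dM_t&=g(X_t)\,dt+dB_t, & M_0&=0.
\end{aligned}
\end{equation}
Here $X_t\in\bR^d$, $u_t\in\bU\subset\bR^m$, $A$ is a constant matrix, and $W^0,W,B$ are Brownian motions, independent of each other and of $\xi$. The controller observes $O=(M,W^0)$. The number $\nu\in[0,1]$ is the size of the actuator noise. If $\nu>0$, observing $W^0$ means reading the actuation that was actually delivered. If $\nu=0$, then $W^0$ plays no role and we have the usual partially observed model.

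The actuator positions may be coordinates of $X$. Thus \eqref{model} allows the drift, the diffusion and the sensor to depend nonlinearly on actuators whose velocity is controlled, as in a Dubins vehicle. Time may also be a coordinate.

We use the standard reference probability formulation \cite{Ben}. Under a measure $\bQ$, with expectation $\E$, the process $O$ is a Brownian motion independent of $(\xi,W)$. A \emph{control} is a $\bU$-valued process that is progressive for the filtration of $O$. Its physical law is $\bP^u=Z_T\cdot\bQ$, with expectation $\E^u$, where
\[
Z_t=\exp\Big(\int_0^t g(X_s)\cdot dM_s-\frac12\int_0^t|g(X_s)|^2ds\Big).
\]
The problem is to minimize
\[
J(u)=\E^u\Big[\int_0^T\big(f(X_t)+\ell(u_t)\big)dt+h(X_T)\Big],\qquad J^*=\inf_uJ(u).
\]
A controller may use independent random numbers, which does not change $J^*$.

One \emph{operation} consists of an evaluation of the model functions and their first derivatives at a point, or of the map $\alpha$ below, or a draw of a copy of $\xi$ or of a Gaussian or exponential variable or vector, together with a fixed number of matrix-vector computations.

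\subsection{The algorithm}
\subsubsection{The optimality condition}
For $p\in\bR^m$ define
\[
a(p)=\arg\min_{a\in\bU}\{\ell(a)+p\cdot a\},\qquad \alpha(p)=\big(a(p),\ell(a(p))\big).
\]
A control acts through its \emph{input} $U_t=(\bar U_t,U^c_t)=\int_0^t(u_s,\ell(u_s))ds$. In simulations we allow any adapted c\`adl\`ag input, replacing $u_t\,dt$ by $d\bar U_t$ in \eqref{model}.

Fix $t$. Let $\Gamma$ vanish before $t$ and solve $d\Gamma_s=b_x(X_s)\Gamma_s\,ds+\sigma_x(X_s)\Gamma_s\,dW_s$ with $\Gamma_t=A$. Define
\begin{equation}\label{Psi}
\begin{aligned}
c_t&=\int_t^Tf(X_s)ds+h(X_T)+[U^c_T-U^c_t],\\
G_t&=\int_t^T\Gamma_s^\top f_x(X_s)ds+\Gamma_T^\top h_x(X_T)+c_t\int_t^T(g_x(X_s)\Gamma_s)^\top\big(dM_s-g(X_s)ds\big),\\
\Psi_t(U)&=Z_T\,(1,c_t,G_t)\in\bR^{m+2}.
\end{aligned}
\end{equation}
The bracket denotes truncation to $[-2LT,2LT]$, where $L$ bounds $\ell$. It has no effect on controls. The last term of $G_t$ carries the dual effect.

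Let $\pi_t$ be the filter and $V$ the value function. Lemma \ref{feedback} will show that the optimal action is $a(p(t,\pi_t))$ for a function $p$ with the following property. If the input is continued optimally after $t$, the conditional mean of $\Psi_t$ given the past is a positive multiple of $(1,V(t,\pi_t),p(t,\pi_t))$. The algorithm solves this fixed point relation.

\subsubsection{Numerical approach by multilevel rollouts}
We fix integers $R\ge2$ and $N\ge1$, and use $K=2^N$ particles per sample. The integer $D$ is defined in Assumption A2.

\medskip\noindent\textbf{Sample-wise scheme.}
On level $l$ take $I=DR^l$ steps of length $\Delta=T/I$. Write $\Delta_i$ for the increment over step $i$, and let $i_0=\lceil t/\Delta\rceil$. For one particle $(\xi,W)$, started at $X_0=\xi$, compute
\begin{equation}\label{euler}
\begin{aligned}
X_{i+1}&=X_i+b\Delta+A(\Delta_i\bar U+\nu\Delta_iW^0)+\sigma\Delta_iW,\\
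Z&=\exp\sum_{i<I}\big(g\cdot\Delta_iM-\tfrac12|g|^2\Delta\big),\qquad c=\sum_{i_0\le i<I}f\Delta+h(X_I)+[U^c_T-U^c_t],\\
Y_i&=Y_{i+1}+(b_x\Delta+\sigma_x\Delta_iW)^\top Y_{i+1}+f_x\Delta+c\,g_x^\top(\Delta_iM-g\Delta),\qquad Y_I=h_x(X_I),
\end{aligned}
\end{equation}
with coefficients evaluated at $X_i$. Set $\Psi^l_t(U)=Z\,(1,c,A^\top Y_{i_0})$.

\medskip\noindent\textbf{Rollouts and estimates.}
Simulating the future requires future actions. Estimating one at every time step would multiply the work by the number of steps at each depth of the recursion. Instead, a rollout applies corrections between successive levels as impulses at random times. Cheap corrections are applied often, and expensive ones rarely.

A \emph{history} is the path of $(O,U)$ up to the current time. In Algorithm \ref{alg}, every call uses fresh random numbers.

\begin{algorithm}[ht]
\caption{Multilevel rollout algorithm for data driven feedback control}\label{alg}
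\begin{algorithmic}
\Function{Estimate}{$n$, history on $[0,t]$}
\State If $n=0$, return $(V_0,p_0)=(0,0)$.
\For{$l=0,\dots,n-1$ and $i=1,\dots,R^{n-l}$}
\State Draw a Brownian continuation of $O$ on $[t,T]$.
\State Along it compute $U^l=\textsc{Rollout}(l)$ and, if $l\ge1$, $U^{l-1}=\textsc{Rollout}(l-1)$.
\State Let $S_{l,i}$ be the average of $\Psi^l_t(U^l)-\Psi^{l-1}_t(U^{l-1})$ over $K$ new particles, with $\Psi_t^{-1}=0$.
\EndFor
\State Set $S=\sum_lR^{l-n}\sum_iS_{l,i}$.
\State Compute three independent copies of $S$. Keep a member $(S^0,S^1,S^2)$ of the closest pair.
\State Return $(V_n,p_n)=(S^1,S^2)/S^0$, or $(0,0)$ if $S^0\le0$, truncating $V_n$ at $\pm L(2T+1)$.
\EndFunction
\Function{Rollout}{$l$}
\State For $j=1,\dots,l$, run on $[t,T]$ an independent Poisson clock of rate $R^{l-j}$.
\State Keep $U$ constant between rings.
\State When clock $j$ rings at $s$, call \textsc{Estimate} with the history up to $s-$ to get $p_j$ and $p_{j-1}$,
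\State and set $U_s=U_{s-}+R^{j-l}\big(\alpha(p_j)-\alpha(p_{j-1})\big)$. At time $T$, return $U$.
\EndFunction
\State \textbf{Online control.} At $t_k=kT/N_T$, call \textsc{Estimate}($N$, real history). Apply $a(p_N)$ on $[t_k,t_{k+1})$.
\end{algorithmic}
\end{algorithm}

In a sample of level $l$, the continuation of $O$ is generated only at the grid points of that level and at the ring times. Since the grids are nested, these values suffice for all inner calls. Histories are passed by reference. Impulses occur only in simulation, and the applied control takes values in $\bU$.

\section{Convergence analysis}
We first fix the setting. We then study the optimal feedback, and finally bound the error and the work of Algorithm \ref{alg}.

\subsection{Notations and assumptions}
\textbf{Notations}
\begin{enumerate}
\item $\|\cdot\|_q$ is the $L^q(\bQ)$ norm, and $\hE$ integrates over the hidden variables $(\xi,W)$ only. For a control on $[t,T]$, let $[u]_q=\|(\int_t^T|u_s|^2ds)^{1/2}\|_q$.
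\item Inputs are adapted to a filtration $(\calg_s)$ that is independent of $(\xi,W)$ and for which $O$ is a Brownian motion. We write $\TV(U)$ for the total variation and $|U|_*^2=\int|U_s|^2ds+|U_T|^2$.
\item The system may be started at time $t$ from any law $\pi$, with $Z_t=1$. We set $\rho_s=\hE Z_s$ and $\pi_s(\phi)=\hE[Z_s\phi(X_s)]/\rho_s$, adding a superscript to indicate the control. Given $\calg_s$, the later filter is that of the system started from $(s,\pi_s)$. We use this to apply estimates conditionally.
\item $\varphi^u_t(x)$ is the cost of $u$ from $(t,x)$. Thus $J_t(\pi,u)=\pi(\varphi^u_t)$ and $V(t,\pi)=\inf_uJ_t(\pi,u)$. For $s>t$, the random function $\varphi^u_s$ is the cost of the control on $[s,T]$ obtained from $u$ by freezing $O$ up to $s$.
\item $\dist(\pi,\pi')=\sup\{(\pi-\pi')(\phi):|\phi|\le1,\ \operatorname{Lip}\phi\le1\}$.
\item Positive constants $C,c$ depend only on $L,T,\lambda,\gamma$ below and on moment exponents. Any further dependence is stated.
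\end{enumerate}

\noindent\textbf{Assumptions}
\begin{enumerate}
\item[A1.] $\bU$ is closed and convex, contains $0$, and lies in the ball of radius $L$. The function $\ell:\bU\to[0,L]$ is $L$-Lipschitz and $\lambda$-strongly convex, with $\ell(0)=0$. Also $\|A\|\le L$.
\item[A2.] $|f|,|g|,|h|\le L$. The derivatives of $b,\sigma,f,g,h$ are bounded by $L$ and $L$-Lipschitz in operator norm, where the values of $\sigma$ carry the Hilbert--Schmidt norm. The integer $D$ satisfies $D\ge m+\sup(|b|^2+|\sigma|^2)$.
\item[A3.] Either $m\le L$, or $\sigma$ is constant and the bounds on $g_x$ hold in the Hilbert--Schmidt norm.
\end{enumerate}
These hold throughout. No ellipticity is assumed. They imply $\alpha(0)=0$ and $|\alpha(p)-\alpha(p')|\le C(1\wedge|p-p'|)$. The growth condition is the following.
\begin{enumerate}
\item[(G)] There is $\gamma>0$ such that, for every $(t,\pi)$, some control $u^{t,\pi}$ satisfies
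\[
J_t(\pi,u)\ge J_t(\pi,u^{t,\pi})+\gamma\,\E^u\int_t^T|u_s-u_s^{t,\pi}|^2ds\qquad\text{for all controls }u.
\]
\end{enumerate}

Differentiating with respect to the starting point gives $A^\top\nabla\varphi^u_t(x)=\E[Z_TG_t]$. Hence Lemma \ref{app}(a) in the Appendix yields, uniformly in $x$,
\begin{equation}\label{phi}
|\varphi^u_t|+|\nabla\varphi^u_t|+\operatorname{Lip}\nabla\varphi^u_t\le C,\qquad |\varphi^u_t-\varphi^v_t|+|\nabla\varphi^u_t-\nabla\varphi^v_t|\le C[u-v]_{3/2}.
\end{equation}
We often use the Burkholder--Davis--Gundy (BDG) inequality, whose constants for Euclidean norms do not depend on the dimension \cite{MR}.

\subsection{Regularity of the optimal feedback}
The first lemma controls the filter by the input. It is important that the same moment appears on both sides.

\begin{lemma}\label{filter}
Let $\pi_s,\pi'_s$ be the filters of two inputs $U,U'$ that vanish at $t$, started from the same law. For $q\in\{2,4\}$,
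\[
\E\,\dist(\pi_s,\pi'_s)^q\le C\sup_{t\le r\le s}\E|U_r-U'_r|^q,
\]
and the same holds under any $\bP^u$. If $U$ comes from a control, then $\|\dist(\pi_r,\pi_s)\|_4\le C\sqrt{D|s-r|}$.
\end{lemma}
\begin{proof}
Put $z=Z/\rho$, $y=\sqrt z$ and $\bar g=\pi_s(g)$. Then $\hE z=1$ and
\[
dz=z\,(g(X)-\bar g)\cdot(dM-\bar g\,ds),\qquad dy=yF_1\cdot dM+yF_2\,ds,
\]
where $F_1,F_2$ are bounded Lipschitz functions of $(g(X),\bar g)$. Let
\[
\Xi=X-X'-A(\bar U-\bar U'),\qquad \Sigma=\hE[z|\Xi|^2]+\hE|y-y'|^2,\qquad \Sigma^+=\Sigma+|U-U'|^2 .
\]
We have $\hE[z|X-X'|^2]\le C\Sigma^+$. By Cauchy--Schwarz,
\[
\dist(\pi_s,\pi'_s)\le\hE[z|X-X'|]+\hE|z-z'|\le C\sqrt{\Sigma^+}.
\]
So $|\bar g-\bar g'|^2\le C\Sigma^+$, and therefore $\hE|yF_i-y'F'_i|^2\le C\Sigma^+$.

Apply It\^o's formula to $z|\Xi|^2$ and $|y-y'|^2$, and take $\hE$, which removes the $dW$ integrals. This gives $d\Sigma=k_1\,ds+k_2\cdot dM$ with $|k_1|+|k_2|\le C\Sigma^+$. Under $\bQ$ or $\bP^u$, $M$ is a Brownian motion plus a drift bounded by $L$. Gronwall's inequality for $\Sigma$ and $\Sigma^2$ proves the first claim.

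For the last claim we may take $r=t$ by conditioning. Then $\dist(\pi_t,\pi_s)\le\hE|z_s-1|+\hE|X_s-X_t|$, and BDG applies.
\end{proof}

Next we record a form of the classical spike variation argument (compare \cite{Tang}). For controls $u,v,w$ from $(t,\pi)$, let
\[
\mathcal H_s(w)=\E^w\big[\ell(u_s)-\ell(v_s)+(u_s-v_s)\cdot\pi^w_s(A^\top\nabla\varphi^v_s)\big].
\]

\begin{lemma}\label{spike}
For almost every $s$ and every $w$, the control $w^\tau$ equal to $w$ on $[t,s)$, to $u$ on $[s,s+\tau)$ and to $v$ afterwards satisfies $J_t(\pi,w^\tau)-J_t(\pi,w^0)=\tau\mathcal H_s(w)+o(\tau)$. Moreover,
\begin{equation}\label{pd}
J_t(\pi,u)-J_t(\pi,v)=\int_t^T\mathcal H_s(u)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Let $s\in(t,T)$ be a Lebesgue point of $r\mapsto\iota_r=(u_r-v_r,\ell(u_r)-\ell(v_r))\in L^2(\bQ)$. Let $U^\tau$ be the input of $w^\tau$, and let $\tilde U=U^0+\tau\iota_s1_{[s,T]}$. The difference $U^\tau-\tilde U$ is $O(\tau)$ on $[s,s+\tau]$ and equals $\int_s^{s+\tau}(\iota_r-\iota_s)dr$ afterwards. By Lemma \ref{app}(a), the costs of these two inputs differ by $o(\tau)$. Conditioning at time $s$ shows that the cost of $\tilde U$ exceeds that of $w^0$ by
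\[
\E\Big[Z^w_s\Big(\varphi^v_s\big(X^w_s+\tau A(u_s-v_s)\big)-\varphi^v_s(X^w_s)+\tau\big(\ell(u_s)-\ell(v_s)\big)\Big)\Big]=\tau\mathcal H_s(w)+O(\tau^2).
\]
Finally, the cost of following $u$ before $s$ and $v$ after $s$ is Lipschitz in $s$, again by Lemma \ref{app}(a). Its derivative is $\mathcal H_s(u)$ almost everywhere, which gives \eqref{pd}.
\end{proof}

\begin{lemma}\label{feedback}
Assume (G), and define $p(t,\pi)=\pi(A^\top\nabla\varphi_t^{v})$ with $v=u^{t,\pi}$. Then $p$ is bounded and
\begin{equation}\label{lip}
|p(t,\pi)-p(s,\pi')|\le C\big(\dist(\pi,\pi')+\sqrt{D|t-s|}\big).
\end{equation}
Furthermore, $\pi^v_s(A^\top\nabla\varphi^v_s)=p(s,\pi^v_s)$ a.s.\ for each $s$, and $v_s=a(p(s,\pi^v_s))$ almost everywhere.
\end{lemma}
\begin{proof}
\textbf{Step 1.} For $\zeta\ge0$, H\"older's inequality gives $\E\zeta^{3/4}\le(\E Z_T\zeta)^{3/4}(\E Z_T^{-3})^{1/4}$. So the last term in (G) is at least $c[u-u^{t,\pi}]_{3/2}^2$. Let $v'=u^{t,\pi'}$. By (G) at $\pi$, the optimality of $v'$ at $\pi'$, and \eqref{phi},
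\[
c[v-v']_{3/2}^2\le(\pi-\pi')(\varphi^{v'}_t-\varphi^v_t)\le C\,\dist(\pi,\pi')\,[v-v']_{3/2}.
\]
Hence $[v-v']_{3/2}\le C\dist(\pi,\pi')$. By \eqref{phi}, $p$ is bounded and Lipschitz in $\pi$.

\textbf{Step 2.} The map $\mu\mapsto u^{s,\mu}$ is continuous on a separable space, so it has a jointly measurable version. We may therefore follow $v$ until $s$ and $u^{s,\pi^v_s}$ afterwards. This cannot lower the cost. By (G) at $(s,\pi^v_s)$, the two continuations agree a.s., and so $\pi^v_s(A^\top\nabla\varphi^v_s)=p(s,\pi^v_s)$.

\textbf{Step 3.} Along $v$ we now have $p(t,\pi)=\E[Z_TG_t]$ and $\E[Z_TG_s]=\E[\rho_sp(s,\pi^v_s)]$, with $\E\rho_s=1$. Lemma \ref{app}(b), Step 1 and Lemma \ref{filter} give
\[
|p(t,\pi)-p(s,\pi)|\le C\sqrt{s-t}+C\,\E[\rho_s\dist(\pi^v_s,\pi)]\le C\sqrt{D(s-t)}.
\]

\textbf{Step 4.} Apply Lemma \ref{spike} with $w=v$ and $u_s=a(p(s,\pi^v_s))$. Optimality and strong convexity give $0\le\mathcal H_s(v)\le-\frac\lambda2\E^v|u_s-v_s|^2$ for almost every $s$.
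\end{proof}

Condition (G) does not ask $J$ to be convex. We now verify it for all models satisfying A1--A3 in two regimes.

\begin{proposition}\label{growth}
\emph{(i)} There is $T_0=T_0(L,\lambda)>0$ such that (G) holds with $\gamma=\lambda/4$ when $T\le T_0$.

\noindent\emph{(ii)} If $\nu>0$, then (G) holds for every $T$, with $\gamma=\gamma(L,T,\lambda,\nu)$.
\end{proposition}
\begin{proof}
(i) Let $T\le1$, so that the constants are uniform in $T$. Define $\Phi(v)_s=a(\pi^v_s(A^\top\nabla\varphi^v_s))$. The argument of $a$ equals $\E[Z_TG_s\mid O_r,\,r\le s]/\rho_s$. It is adapted and continuous in probability, so it has a progressive version. By \eqref{phi} and Lemma \ref{filter}, $\|\Phi(v)_s-\Phi(v')_s\|_2\le C[v-v']_2$. Thus $[\Phi(v)-\Phi(v')]_2\le C\sqrt T[v-v']_2$, and $\Phi$ has a fixed point $v$ for small $T$. By \eqref{pd}, strong convexity and Lemma \ref{filter},
\[
J_t(\pi,u)-J_t(\pi,v)\ge\E^u\!\int_t^T\!\Big(\frac\lambda2|u_s-v_s|^2-C|u_s-v_s|\,\dist(\pi^u_s,\pi^v_s)\Big)ds\ge\Big(\frac\lambda2-CT\Big)\E^u\!\int_t^T\!|u_s-v_s|^2ds .
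\]

(ii) Here constants may depend on $\nu$. We first let the control act by a change of measure, a standard device also used in \cite{BoT}.

\textbf{Step 1.} Let $X^0,Z^0,\pi^0$ correspond to the zero input from $(t,\pi)$. Let $\mathcal E^u$ be the stochastic exponential of $\nu^{-1}\int_t^\cdot u\cdot dW^0$ at time $T$, and put
\[
\psi^u_t(x)=\E\Big[\mathcal E^uZ^0_T\Big(\int_t^T\big(f(X^0_s)+\ell(u_s)\big)ds+h(X^0_T)\Big)\,\Big|\,X^0_t=x\Big].
\]
All moments of $\mathcal E^u$ and $1/\mathcal E^u$ are bounded, and $\|\mathcal E^u-\mathcal E^v\|_{5/4}\le C[u-v]_{3/2}$. With Lemma \ref{app}(a), this shows that $\psi$ satisfies \eqref{phi}.

The function $H(p)=\min_{a\in\bU}\{\ell(a)+p\cdot a\}$ is Lipschitz. A backward SDE with Lipschitz driver and square integrable data has a unique square integrable solution \cite{PP}. So there is a unique solution $(\mathcal V,\zeta,\zeta')$, in the filtration of $O$, of
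\begin{equation}\label{bsde}
d\mathcal V_s=-\big(\pi^0_s(f)+H(\zeta_s)+\pi^0_s(g)\cdot\zeta'_s\big)ds+\nu\zeta_s\cdot dW^0_s+\zeta'_s\cdot dM_s,\qquad\mathcal V_T=\pi^0_T(h).
\end{equation}
Write $\tilde V(t,\pi)=\mathcal V_t$. By uniqueness, $\mathcal V_s=\tilde V(s,\pi^0_s)$. Under $\mathcal E^uZ^0_T\cdot\bQ$, the drifts of $W^0$ and $M$ in this filtration are $u/\nu$ and $\pi^0(g)$. Hence
\[
\pi(\psi^u_t)-\tilde V(t,\pi)=\E\Big[\mathcal E^uZ^0_T\int_t^T\big(\ell(u_s)+\zeta_s\cdot u_s-H(\zeta_s)\big)ds\Big]\ge c\,[u-a(\zeta)]_{3/2}^2,
\]
and the left side vanishes at $u=a(\zeta)$.

Put $\psi_{t,\pi}=\psi_t^{a(\zeta)}$. Step 1 of Lemma \ref{feedback} now shows that $\psi_{t,\pi}$ and its gradient are Lipschitz in $\pi$, uniformly in $x$. So $\tilde p(t,\pi)=\pi(A^\top\nabla\psi_{t,\pi})$ is Lipschitz in $\pi$, and
\begin{equation}\label{quad}
0\le\pi'(\psi_{t,\pi})-\tilde V(t,\pi')\le(\pi'-\pi)(\psi_{t,\pi}-\psi_{t,\pi'})\le C\,\dist(\pi,\pi')^2 .
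\end{equation}

\textbf{Step 2.} We show that $\zeta_s=\tilde p(s,\pi^0_s)$. In this step only, constants may depend on $D$.

The function $\tilde V$ is Lipschitz in $\pi$. Under the measure of the control $a(\zeta)$, the drift of $\mathcal V$ is bounded. With Lemma \ref{filter}, this gives $|\tilde V(t,\pi)-\tilde V(s,\pi)|\le C\sqrt{|t-s|}$. For a unit vector $e$, take $\pi'$ in \eqref{quad} to be the translate of $\pi$ by $\tau Ae$. We see that $\tilde p\cdot e$ is a uniform limit of difference quotients of $\tilde V$. Thus $\tilde p$ is continuous.

Let $s$ be a Lebesgue point of $r\mapsto(\zeta_r,\zeta'_r)\in L^2(\bQ)$, let $\psi=\psi_{s+\tau,\pi^0_s}$, and let $\Delta$ denote increments over $[s,s+\tau]$. By \eqref{quad} and Lemma \ref{filter}, $\mathcal V_{s+\tau}=\pi^0_{s+\tau}(\psi)+O(\tau)$ in $L^2$. Since $\nabla\psi$ is Lipschitz,
\[
\frac{Z^0_{s+\tau}}{Z^0_s}\psi(X^0_{s+\tau})=\psi+\psi g\cdot\Delta M+\nabla\psi\cdot(\nu A\Delta W^0+\sigma\Delta W)+O(\tau)
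\]
in every $L^q$, with the right side evaluated at $X^0_s$. Averaging and normalizing gives, in $L^2$,
\[
\mathcal V_{s+\tau}=\pi^0_s(\psi)+\big(\pi^0_s(\psi g)-\pi^0_s(\psi)\pi^0_s(g)\big)\cdot\Delta M+\nu\tilde p(s+\tau,\pi^0_s)\cdot\Delta W^0+O(\tau).
\]
So the conditional mean of $\mathcal V_{s+\tau}\Delta W^0$ at time $s$ is $\nu\tau\tilde p(s+\tau,\pi^0_s)+o(\tau)$ in $L^1$. By \eqref{bsde} it is also $\nu\tau\zeta_s+o(\tau)$. The claim follows.

\textbf{Step 3.} For a control $u$, the process $(M,W^0+\nu^{-1}\int_t^\cdot u\,ds)$ is a Brownian motion under an equivalent measure, whose density has moments of all positive and negative orders. Substituting it for $O$ turns $\pi^0$ into $\pi^u$. Make this substitution in \eqref{bsde} and take expectations under $\bP^u$. With $\tilde p_s=\tilde p(s,\pi^u_s)$, we get
\[
J_t(\pi,u)-\tilde V(t,\pi)=\E^u\!\int_t^T\!\big(\ell(u_s)+\tilde p_s\cdot u_s-H(\tilde p_s)\big)ds\ge\frac\lambda2\E^u\!\int_t^T\!|u_s-a(\tilde p_s)|^2ds .
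\]
By Lemma \ref{filter} and Picard iteration, the equation $v_s=a(\tilde p(s,\pi^v_s))$ has a solution, and its cost is $\tilde V(t,\pi)$. The same lemma gives
\[
\E^u|u_s-v_s|^2\le2\,\E^u|u_s-a(\tilde p_s)|^2+C\int_t^s\E^u|u_r-v_r|^2dr.
\]
Gronwall's inequality yields (G) with $u^{t,\pi}=v$.
\end{proof}

\begin{remark}
Condition (G) also holds if the control does not affect $g(X)$, so that $\bP^u=\bP$, and each $J_t(\pi,\cdot)$ is $2\gamma$-strongly convex in $L^2(ds\otimes\bP)$.
\end{remark}

\subsection{The convergence theorem for the multilevel algorithm}
Assume (G). Inner calls of the algorithm receive simulated histories, so we need a class of histories that is stable under rollouts. Poisson moment bounds give a constant $C_1\ge2LT$ such that a rollout of level $l$ adds variation of $L^{16}$ norm at most $C_1l$. For $0\le n\le N$, say that a random history has \emph{rank} $n$ if
\[
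\|\TV(U)\|_{16}\le C_1N(N-n+1).
\]
Histories of controls have rank $N$. A history of rank $n$, continued by a rollout of level $l<n$, has rank $j$ for all $j\le l$. Define
\[
e_n(t)=\sup\big\|1\wedge|(V_n,p_n)-(V,p)(t,\pi_t)|\big\|_4,\qquad x_n=\sup_te^{-\beta(T-t)}R^{n/2}e_n(t).
\]
The first supremum runs over all histories of rank $n$ on $[0,t]$, and $\beta>0$ will be chosen later. Given a history and a continuation of $O$, let $U^*$ be the input continued by $u^{t,\pi_t}$.

\begin{lemma}\label{rollout}
For a history of rank $n$ on $[0,t]$ and $0\le l<n$,
\[
\Big\|\sup_{t\le s\le T}|U^l_s-U^*_s|\Big\|_4\le C\beta^{-1/4}e^{\beta(T-t)}R^{(1-l)/2}\sum_{j=0}^lx_j .
\]
\end{lemma}
\begin{proof}
Let $\pi^l,\pi^*$ be the two filters, and put $\omega=\beta^{-1/4}e^{\beta(T-t)}$. Let $m_j(s)$ be the mean of $\alpha(p_j)$ given the rollout's history up to $s-$. Clock $j$ has rate $R^{l-j}$ and weight $R^{j-l}$, so its jumps have compensator $(m_j-m_{j-1})ds$. These compensators telescope, and $m_0=0$. By Lemma \ref{feedback},
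\[
U^l_s-U^*_s=\int_t^s\!\big(\alpha(p(r,\pi^l_r))-\alpha(p(r,\pi^*_r))\big)dr+\int_t^s\!\big(m_l(r)-\alpha(p(r,\pi^l_r))\big)dr+\sum_{j=1}^l\mathcal N^j_s,
\]
where $\mathcal N^j$ is the compensated sum of the jumps of clock $j$.

The second integrand has $L^4$ norm at most $Ce_l(r)\le Ce^{\beta(T-r)}R^{-l/2}x_l$. By H\"older's inequality, the second integral contributes at most $C\omega R^{-l/2}x_l$.

Let $\Theta_j(r)=\alpha(p_j)-\alpha(p_{j-1})$ for fresh calls at time $r$, so that $\|\Theta_j(r)\|_4\le C(e_j(r)+e_{j-1}(r))$. Use BDG, and split the quadratic variation into its compensator and a martingale. This gives
\[
\E\sup_s|\mathcal N^j_s|^4\le C\,\E\langle\mathcal N^j\rangle_T^2+C\,\E\sum_s|\mathcal N^j_s-\mathcal N^j_{s-}|^4\le C\big(R^{2(j-l)}+R^{3(j-l)}\big)\int_t^T\E|\Theta_j(r)|^4dr .
\]
Hence $\|\sup_s|\mathcal N^j_s|\|_4\le C\omega R^{(1-l)/2}(x_j+x_{j-1})$.

By \eqref{lip} and Lemma \ref{filter}, the fourth moment of the first integrand is at most $C\,\E\sup_{r'\le r}|U^l_{r'}-U^*_{r'}|^4$. Gronwall's inequality completes the proof.
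\end{proof}

\begin{remark}
Only the exact feedback has to be Lipschitz. No continuity of the estimates $p_j$ in the history is used.
\end{remark}

The likelihood weights reduce a fourth moment bound on the input to a second moment bound on $\Psi$. The selection among three copies restores the fourth moment, which closes the recursion.

\begin{lemma}\label{error}
There is a constant $C_R$, depending also on $R$, such that $\sup_te_N(t)\le C_R(4/\sqrt R)^N$.
\end{lemma}
\begin{proof}
Fix $1\le n\le N$ and a history of rank $n$ on $[0,t]$. Write $\E_t=\E[\,\cdot\mid\calg_t]$ and $\Lambda=\hE Z_t^2/\rho_t^2$. Since $g$ is bounded, all moments of $\Lambda$ and $1/\rho_t$ are bounded uniformly over histories. By the definitions of $V$ and $p$,
\[
\E_t\Psi_t(U^*)=\rho_t\,\mathsf m,\qquad\mathsf m=(1,V(t,\pi_t),p(t,\pi_t)).
\]

\textbf{Step 1: one sample.} For $-1\le l<n$, let $E_l$ be the average of $(\Psi^l_t(U^l)-\Psi_t(U^*))/\rho_t$ over $K$ particles, and let $r_l=(\E_t|E_l|^2)^{1/2}$. For $l\ge0$ we split $E_l$ by inserting $\Psi_t(U^l)$. By Lemma \ref{app}(c) with $q=8$, $q'=16$ and H\"older's inequality, the discretization part has $L^4$ norm at most $CN^2R^{-l/2}$.

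For the other part, note that $\Psi_t$ is $Z_t$ times the same functional started from $(t,X_t)$. Condition on $\calg_t$ and on the particles up to time $t$. The inputs do not depend on these particles. So Lemma \ref{app}(a) bounds the conditional $L^2$ norm of this part by
\[
C\bar z\,\big(\E_t\sup_s|U^l_s-U^*_s|^4\big)^{1/4},
\]
where $\bar z$ is the average of the $K$ weights $Z_t/\rho_t$. We have $\E_t\bar z^2\le1+\Lambda/K$. On the event $\Omega_0=\{\Lambda\le K\}\in\calg_t$ this is at most $2$. Hence $r_{-1}\le C$ on $\Omega_0$, and Lemma \ref{rollout} gives, for $l\ge0$,
\begin{equation}\label{rl}
R^{l/2}\|r_l1_{\Omega_0}\|_4\le CN^2+C\beta^{-1/4}e^{\beta(T-t)}\sqrt R\sum_{j\le l}x_j .
\end{equation}

\textbf{Step 2: the multilevel sum.} Given $\calg_t$, the variables $S_{l,i}/\rho_t$ are independent and have the form $E_l-E_{l-1}$. Their means telescope, so $\E_tS/\rho_t-\mathsf m=\E_tE_{n-1}$. Therefore
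\begin{equation}\label{sum}
\mathsf s:=\big(\E_t|S/\rho_t-\mathsf m|^2\big)^{1/2}\le r_{n-1}+\sum_{l=0}^{n-1}R^{(l-n)/2}(r_l+r_{l-1})\le3\sqrt R\sum_{l=-1}^{n-1}R^{(l-n)/2}r_l .
\end{equation}

\textbf{Step 3: selection.} Let $\eta_1,\eta_2,\eta_3$ be the errors $|S/\rho_t-\mathsf m|$ of the three copies, and let $\eta$ be their median. After division by $\rho_t$, the closest pair is at distance at most $2\eta$ and contains one of the two best copies. So the selected copy has error at most $3\eta$. By conditional independence,
\[
\E_t\eta^4\le\sum_{i<j}\E_t[\eta_i^2\eta_j^2]=3\mathsf s^4 .
\]
Since $\mathsf m$ is bounded and its first entry is $1$, we have $1\wedge|(V_n,p_n)-(V,p)(t,\pi_t)|\le C\eta$. The $L^4$ norm of the left side is thus at most $C\|\mathsf s1_{\Omega_0}\|_4+\bQ(\Lambda>K)^{1/4}$. Markov's inequality with exponent $2\log_2R$ gives $\bQ(\Lambda>2^N)\le C_RR^{-2N}$.

\textbf{Step 4: the recursion.} Combining Step 3 with \eqref{rl} and \eqref{sum}, we obtain
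\[
x_n\le C_RN^3+CR\beta^{-1/4}\sum_{j<n}(n-j)x_j,\qquad x_0\le1,
\]
with constants independent of $\beta$ and $C_R\ge1$. Choose $\beta=(CR)^4$. Since $\sum_{i\ge1}i3^{-i}=3/4$, induction gives $x_n\le4C_RN^33^n$. Hence $e_N(t)\le4C_Re^{\beta T}N^3(3/\sqrt R)^N$, which proves the lemma.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume A1--A3 and one of the following: $\nu>0$, or $T\le T_0$, or (G). Let $\delta>0$. There is a constant $C$, depending only on $L,T,\lambda,\delta$ and on $\nu$ in the first case or $\gamma$ in the third, with the following properties. For every $\varepsilon\in(0,1)$:
\begin{enumerate}
\item[(i)] There are $R,N$ such that, for every $t$ and every control $u$ applied up to time $t$, \textsc{Estimate} uses at most $CD\varepsilon^{-2-\delta}$ operations on average, and
\[
\E^u\big[|V_N-V(t,\pi^u_t)|^2+|a(p_N)-a(p(t,\pi^u_t))|^2\big]\le\varepsilon^2 .
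\]
At $t=0$ this computes $J^*$.
\item[(ii)] There are $R,N,N_T$ such that the online control $\hat u$ uses at most $CD^2\varepsilon^{-2-\delta}$ operations on average over the whole run, and $J(\hat u)\le J^*+\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{growth}, (G) holds in every case.

(i) Let $\mathcal C_n$ be the largest expected work of \textsc{Estimate}$(n)$. A rollout of level $l$ needs on average at most $T\sum_{j=1}^lR^{l-j}(\mathcal C_j+\mathcal C_{j-1}+C)$ operations. The grid values and particles of one sample need at most $CKDR^l$. So $y_n=R^{-n}\mathcal C_n$ satisfies
\[
y_n\le CN^2KD+12T\sum_{j<n}(n-j)y_j .
\]
Choose $\kappa=\kappa(T)>1$ with $12T\sum_{i\ge1}i\kappa^{-i}\le1/2$. Induction gives $y_n\le2CN^2KD\kappa^n$, and hence $\mathcal C_N\le CD(3\kappa R)^N$.

Since $\kappa$ does not depend on $R$, we can fix $R>16$ with $3\kappa R\le(\sqrt R/4)^{2+\delta}$. The quantities in (i) are bounded, so by Cauchy--Schwarz the expectation there is at most $C\|Z_t\|_2\,e_N(t)^2$. Take the least $N$ for which Lemma \ref{error} makes this at most $\varepsilon^2$. Then $(\sqrt R/4)^N\le C/\varepsilon$, and (i) follows.

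(ii) Take $N_T=\lceil D/\varepsilon\rceil$, and choose $R,N$ as above so that $\sup_te_N(t)\le\sqrt\varepsilon$. The total work is at most $CN_TD\varepsilon^{-1-\delta/2}$.

Let $v$ be the optimal control and $p^*_s=p(s,\pi^v_s)$. Let $\hat p_s$ be the estimate in use at time $s$, and put
\[
\theta_s=1\wedge|\hat p_s-p^*_s|,\qquad\vartheta_s=\dist(\pi^{\hat u}_s,\pi^v_s).
\]
By \eqref{lip} and the last claim of Lemma \ref{filter}, $\|\theta_s\|_4\le C\sqrt\varepsilon+C\|\vartheta_s\|_4$. Since $|\alpha(\hat p_s)-\alpha(p_s^*)|\le C\theta_s$, the first claim of that lemma gives $\E\vartheta_s^4\le C\int_0^s\E\theta_r^4dr$. By Gronwall's inequality, $\|\theta_s\|_4+\|\vartheta_s\|_4\le C\sqrt\varepsilon$.

Because $\hat u_s=a(\hat p_s)$ and $v_s=a(p^*_s)$,
\[
\ell(\hat u_s)-\ell(v_s)+(\hat u_s-v_s)\cdot p^*_s\le(\hat u_s-v_s)\cdot(p^*_s-\hat p_s)\le\lambda^{-1}|\hat p_s-p^*_s|^2 .
\]
The left side is also bounded, so it is at most $C\theta_s^2$. By Lemma \ref{feedback} and \eqref{phi}, $|\pi^{\hat u}_s(A^\top\nabla\varphi^v_s)-p^*_s|\le C\vartheta_s$. Apply \eqref{pd} with the algorithm's random numbers frozen, and then average over them:
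\[
J(\hat u)-J^*\le C\int_0^T\E\big[\rho^{\hat u}_s(\theta_s^2+\theta_s\vartheta_s)\big]ds\le C\varepsilon .
\]
Rescaling $\varepsilon$ finishes the proof.
\end{proof}

Without any of the three conditions, the dependence on the size of the model remains polynomial at fixed accuracy and a fixed number of controls.

\begin{corollary}
Assume only A1--A3, with $\nu=0$. For every $\varepsilon\in(0,1)$ there is an online control with $J(\hat u)\le J^*+\varepsilon$ that uses at most $C(\varepsilon,m,L,T,\lambda)D^2$ operations on average.
\end{corollary}
\begin{proof}
Replacing $\nu=0$ by $\nu'=c\varepsilon/\sqrt m$ adds $\nu'W^0$ to $\bar U$. By Lemma \ref{app}(a), for small $c$ this changes the cost of every control by at most $\varepsilon/3$. Run the controller of Theorem \ref{main}(ii) for $\nu'$ and accuracy $\varepsilon/3$, letting it simulate $W^0$ itself.
\end{proof}

\section{Analytical examples}
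In this section we use one family of models to show the limits of what can be achieved. Let $T\le1$ and $b=\sigma=f=\nu=0$. The state is $(\eta,y,r)\in\bR\times\bR\times\bR^{m-1}$, where $\eta=\pm1$ is a hidden constant and $y_0=r_0=0$. The control $u=(u^1,u')$ satisfies $|u^1|\le1$ and $|u'|\le1$, and
\[
dy=u^1dt,\quad dr=u'dt,\qquad\ell(u)=\tfrac12|u|^2,\quad h=-\varsigma(\eta)\chi(y),\quad g=\varsigma(\eta)k(r).
\]
Here $\varsigma,\chi$ are fixed smooth compactly supported functions with $|\varsigma|\le1$, $\varsigma(\pm1)=\pm1$, $|\chi''|\le1/2$, and $\chi(y)=y$ on $[-1,1]$. Thus $y$ is a bet on $\eta$, and $r$ is the position of a sensor with gain $k$.

From every starting point, the cost is a $\frac12$-strongly convex function of the control path. So the strong convexity hypothesis of \cite{LSAB} holds for every $k$. In all three examples, A1--A3 hold with an absolute constant $L$ and $D=m$. If $\hat\eta_t$ is the conditional mean of $\eta$, then
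\begin{equation}\label{bet}
J(u)=\frac12\,\E^u\int_0^T\big((u^1_t-\hat\eta_t)^2-\hat\eta_t^2+|u'_t|^2\big)dt .
\end{equation}
For a uniform prior and a deterministic path $r$, we have $\hat\eta_t=\tanh\int_0^tk(r_s)dM_s$. Hence $\E^u\hat\eta_t^2=F(\int_0^tk(r_s)^2ds)$, where $F(z)=\E\tanh^2(z+\sqrt z\,\mathsf n)$ with $\mathsf n$ standard normal. It\^o's formula gives $F'(z)=\E\cosh^{-4}(z+\sqrt z\,\mathsf n)>0$.

\subsection{Example 1. The Monte Carlo exponent}
\begin{proposition}
Under A1--A3 and (G), estimating $J^*$ or the initial optimal action with root mean square error $\varepsilon$ requires, in the worst case, at least $c\varepsilon^{-2}$ operations on average for small $\varepsilon$.
\end{proposition}
\begin{proof}
Take $m=2$, $T=1$ and $k=0$. Then (G) holds by the remark after Proposition \ref{growth}. If $\E\eta=\mu$, then \eqref{bet} shows that $u^1=\mu$ is optimal and $J^*=-\mu^2/2$. By Chebyshev's inequality, either estimate distinguishes $\mu=\frac12$ from $\mu=\frac12+20\varepsilon$ with error probability at most $1/25$. So the two laws of the run have relative entropy at least $c$. Only draws of $\xi$ depend on $\mu$, and each contributes $O(\varepsilon^2)$ to this entropy.
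\end{proof}

\subsection{Example 2. A gap for PF-SGD}
It is classical that ignoring the dual effect can be costly \cite{BT}; see also \cite{MZ}. The next result shows that this happens under our assumptions. It does not contradict \cite{LSAB}, where the comparison is with exact open-loop planning.

\begin{proposition}
Let $m=2$, $k(r)=2+\sin r$, and let the prior be uniform. For each $T\in(0,1]$ there is $c_T>0$ such that PF-SGD, with initial guess zero and iterates kept in $\bU$, has cost at least $J^*+c_T$ for any numbers of particles, iterations and time steps.
\end{proposition}
\begin{proof}
The adjoint equation of PF-SGD lacks the last term of the recursion for $Y$ in \eqref{euler}. Its $r$ component therefore vanishes, and the sample gradient in $u'$ is $u'$ itself. So the algorithm always applies $u'=0$.

By \eqref{bet}, the best cost with $u'\equiv\theta$ is
\[
j(\theta)=\frac{\theta^2T}2-\frac12\int_0^TF\Big(\int_0^tk(\theta s)^2ds\Big)dt .
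\]
Since $j'(0)=-\int_0^Tt^2F'(4t)dt<0$, we have $J^*<j(0)$.
\end{proof}

\subsection{Example 3. Open-loop convexity and the curse of dimensionality}
\begin{proposition}
There are absolute constants $c_0,c>0$ with the following property. For all large $m$ there is a set of models in the above family, with $T=1$, such that any controller that accesses the model only through operations and has excess cost at most $c_0/2$ on each model uses at least $e^{cm}$ operations on average on one of them.
\end{proposition}
\begin{proof}
Take the uniform prior, $c_0=\frac14\int_0^{1/2}F$ and $\varrho=\sqrt{c_0}<\frac12$. By the volume bound for spherical caps, the sphere of radius $\varrho$ in $\bR^{m-1}$ contains a $\varrho$-separated set $\mathcal Z$ with $|\mathcal Z|\ge e^{2cm}$. For $z\in\mathcal Z$, let $k_z(r)=k_0(|r-z|)$, where $k_0$ is smooth, equals $1$ near $0$, and vanishes beyond $\varrho/4$. Moving the sensor to $z$ during $[0,\frac12]$ costs $\varrho^2$, and staying there gains at least $2c_0$. So $J^*\le-c_0$ for each $z$.

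Compare the run for $k_z$ with the run for $k=0$. The latter has expected cost at least $0$, by \eqref{bet}. The laws of the two runs agree until an evaluation point or the real sensor meets the ball of radius $\varrho/4$ around $z$. Each evaluation meets at most one of these balls. The sensor path has length at most $1$, so it meets at most $1+2/\varrho$ of them.

Suppose the expected work is at most $n$ for every $z$, and let $n'=\lceil24n/c_0\rceil+1$. By Markov's inequality, the probability of such a meeting, averaged over $z$, is at most
\[
\frac{c_0}{24}+\frac{n'+1+2/\varrho}{|\mathcal Z|}.
\]
Realized costs lie in $[-1,2]$. So an expected cost of at most $-c_0/2$ forces this probability to be at least $c_0/6$. Hence $n\ge e^{cm}$ for large $m$.
\end{proof}

\section{Appendix}
\begin{lemma}\label{app}
Assume A1--A3, and let $1\le q<q'<\infty$.
\begin{enumerate}
\item[(a)] Let $\Psi,\Psi'$ be the functionals \eqref{Psi} for systems started at time $t$ from $x,x'$, with inputs $U,U'$ vanishing at $t$. Then $\|\Psi\|_q\le C$ and
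\[
\|\Psi-\Psi'\|_q\le C\big(|x-x'|+\big\||U-U'|_*\big\|_{q'}\big).
\]
The same holds if $\Gamma$ starts from a unit vector instead of $A$.
\item[(b)] For a control and $t\le s$, $\|Z_T(G_t-G_s)\|_q\le C\sqrt{s-t}$.
\item[(c)] For an input on $[0,T]$, $\|\Psi^l_t(U)-\Psi_t(U)\|_q\le CR^{-l/2}(1+\|\TV(U)\|_{q'})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We measure $\Gamma$ in operator norm. If $\sigma$ is constant, its equation is estimated pathwise. Otherwise $m\le L$, and we estimate each column by BDG. In both cases $\sup_s\|\Gamma_s\|$ has bounded moments of all orders, even given $\calg_T$. The same is true of its Euler version.

Consider the expression $\Psi$ formed from any two triples $(X,\Gamma,c)$ and $(X',\Gamma',c')$, with adapted processes, these moment bounds, and bounded $c,c'$. By A3,
\[
\|g_x(X)\Gamma\|_{HS}\le C\|\Gamma\|,\qquad\|g_x(X)\Gamma-g_x(X')\Gamma'\|_{HS}\le C\big(|X-X'|\,\|\Gamma\|+\|\Gamma-\Gamma'\|\big).
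\]
So $Z_T$ and $G$ have bounded moments of all orders. For $q<r<q'$, BDG and H\"older's inequality bound the $L^r$ norms of $G-G'$ and $\log Z_T-\log Z'_T$ by the right side of \eqref{gen}. Since $|Z-Z'|\le(Z+Z')|\log Z-\log Z'|$, another use of H\"older's inequality gives
\begin{equation}\label{gen}
\|\Psi-\Psi'\|_q\le C\big\|\,|X-X'|_*+|\Gamma-\Gamma'|_*+|c-c'|\,\big\|_{q'}.
\end{equation}

(a) Freeze $\calg_T$, and let $\theta=|x-x'|+|U-U'|_*$. The equation for $X-X'-A(\bar U-\bar U')$ contains only $ds$ and $dW$ integrals. BDG and Gronwall's inequality give $\hE|X-X'|_*^r\le C\theta^r$ for all $r\ge2$. The process $\Gamma-\Gamma'$ solves a linear equation with bounded coefficients and forcing at most $C|X-X'|\|\Gamma\|$. So $\hE\sup_s\|\Gamma_s-\Gamma'_s\|^r\le C\theta^r$. Also $|c-c'|\le C(|X-X'|_*+\theta)$. Now apply \eqref{gen}.

(b) Let $\Gamma,\Gamma'$ start at $t,s$. On $[t,s)$ their difference is $\Gamma$. Afterwards it solves the linear equation with initial value $\Gamma_s-A$, whose $L^r$ norms are at most $C\sqrt{s-t}$. Also $|c_t-c_s|\le C(s-t)$. Apply \eqref{gen}.

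(c) Let $X^l$ and $\Gamma^l$ be the piecewise constant Euler processes, with $\Gamma^l$ started from $A$ at $i_0\Delta$. Summing the increments of $(\Gamma^l_i)^\top Y_i$ in \eqref{euler} shows that $\Psi^l_t$ is the expression formed from $(X^l,\Gamma^l,c)$. Let $\tilde U=\bar U+\nu W^0$, let $\lfloor s\rfloor$ be the last grid point not after $s$, and put
\[
\theta^2=D\Delta+\int_0^T|\tilde U_s-\tilde U_{\lfloor s\rfloor}|^2ds .
\]
Freeze $\calg_T$. We have
\[
X_s-X^l_s=\int_0^s\big(b(X)-b(X^l)\big)dr+\int_0^s\big(\sigma(X)-\sigma(X^l)\big)dW+A(\tilde U_s-\tilde U_{\lfloor s\rfloor})+\int_{\lfloor s\rfloor}^s\big(b(X^l)dr+\sigma(X^l)dW\big),
\]
and the last term has $L^r$ norm at most $C\sqrt{D\Delta}$. As in (a), $\hE|X-X^l|_*^r\le C\theta^r$.

The same decomposition applies to $\Gamma-\Gamma^l$. Its forcing is at most $C|X-X^l|\|\Gamma\|$, and its one-step remainder has order $\sqrt\Delta$. By the argument in (b), the shift of the starting time also contributes order $\sqrt\Delta$. Thus $\hE|\Gamma-\Gamma^l|_*^r\le C\theta^r$. Moreover $|c_t-c|\le C(|X-X^l|_*+\Delta)$.

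Finally, $\int_0^T|\bar U_s-\bar U_{\lfloor s\rfloor}|^2ds\le\Delta\TV(U)^2$, and $W^0$ contributes at most $C\sqrt{m\Delta}$ to $\|\theta\|_{q'}$. Since $m\le D$ and $D\Delta=TR^{-l}$, the claim follows from \eqref{gen}.
\end{proof}

\end{document}
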